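\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\chan}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\reg}{\mathsf}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Tight Bounds for Quantum Memories\\ with Average-Case Gate Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenthal, Aaronson, Subramanian, Datta and Gur asked whether a fault-tolerance theorem holds for large modules whose errors are bounded only in \emph{ACID distance}, the trace distance between Choi states. We answer this question for quantum memories, in a model where the wires, the initial encoder and the final decoder are noiseless.

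Suppose that every module acts on at most $m$ qubits and suffers an arbitrary error of size $\eps$ in ACID distance. We prove that a memory lasting $T\ge 32\ln(4m)/\eps$ time steps holds
\[
O\Big(\min\Big\{m,\ \sqrt{m\log(1/\eps)}\big/\eps\Big\}\Big)
\]
logical qubits per module. For $m\ge18$ and $\eps$ below a universal constant, we match this bound up to a constant factor and $O(\log T)$ additional modules, using a wiring drawn at random independently of the errors. The ACID threshold for storage at constant rate is therefore $\Theta(\sqrt{\log(m)/m})$, whereas the diamond-norm threshold is a constant. If the wiring is fixed, then we prove that such a memory holds only $O(\log^2(1/\eps)/\eps^2)$ qubits per module, \emph{however large the modules are}. For small $\eps$ this is tight up to logarithmic factors when $m\ge1/\eps^2$ and the memory is sufficiently large in terms of $m$ and $T$.
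\end{abstract}

\tableofcontents

\section{Introduction}

The threshold theorem~\cite{Kit97,AB08} promises reliable quantum computation when every gate is close to its specification in diamond distance. This hypothesis is expensive to check if the ``gates'' are modules of many qubits. Certifying an $m$-qubit unitary in diamond distance takes $2^{\Omega(m)}$ queries~\cite[Theorem 1.1]{RAS+24}; see Chen, Wang and Zhang~\cite{CWZ26} for the optimal bounds.

Rosenthal, Aaronson, Subramanian, Datta and Gur~\cite{RAS+24} studied a weaker norm, which they named the \emph{average-case imitation diamond (ACID) norm}. For a superoperator $\chan L$ it is
\[
\norm{\chan L}_J=\norm{(\chan L\otimes\chan I)\Phi}_1,
\]
where $\Phi$ is the maximally entangled state. They showed that $O(1/\eps^2)$ queries certify a unitary or a pure state preparation to ACID distance $\eps$, whatever the dimension~\cite[Theorem 1.8]{RAS+24}. They then asked whether there is a fault-tolerance theorem for large modules that have been certified in this way~\cite[Section 1.4 and Appendix A.6]{RAS+24}.

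The known route to such a theorem is the inequality $\norm{\chan L}_\diamond\le2^m\norm{\chan L}_J$ of Brand\~ao, Piani and Horodecki~\cite{BPH15}. It requires $\eps=O(2^{-m})$, so it lets a module with ACID error $\eps$ handle about $\log(1/\eps)$ qubits. Gaps between average-case and worst-case error are well documented for individual gates~\cite{SWS16,KLDF16}, but they do not settle the question, since a circuit might be designed to keep every module away from its bad inputs. Known lower bounds on overhead~\cite{FMS22,UNC22,BHT26} do not settle it either. They concern noise that strikes each qubit independently, and make no use of the gap between the two norms.

We determine how much an ACID guarantee is worth for the basic task of storing $n$ qubits. An \emph{$(m,W,T)$-memory} is a circuit with $T$ layers of at most $W$ modules each, placed between a noiseless encoder and a noiseless decoder. A module is any channel with at most $m$ input qubits and at most $m$ output qubits. Consecutive layers are joined by noiseless single-qubit wires in any pattern. Under \emph{$\eps$-noise}, each module is replaced by an arbitrary channel within ACID distance $\eps$ of it. The wiring may be drawn at random after the noise has been chosen; if it is deterministic then we call it \emph{fixed}. Formal definitions are in Section~\ref{sec:model}, and Table~\ref{tab} summarizes the results.

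\subsection{The ACID threshold depends on the size of the modules}

Under a small constant error in diamond distance, $W=O(n/m+\log T)$ modules suffice by standard arguments (see Section~\ref{sec:ec}). Our first result rules out an ACID analogue of this statement.

\begin{restatable}[Lower bound for arbitrary wiring]{thm}{lbgeneral}\label{thm:lb}
Let $0<\eps\le1/2$ and $T\ge32\ln(4m)/\eps$. Every $(m,W,T)$-memory that stores $n$ qubits with error at most $2/3$ under $\eps$-noise has
\[
W=\Omega\bigg(\frac nm+\frac{n\eps}{\sqrt{m\log(1/\eps)}}\bigg).
\]
\end{restatable}

The noise that we use is contagious. Each module dies spontaneously with probability $\eps/4$, and also dies whenever the Hamming weight of its input is atypical. The second cause of death is nearly invisible in ACID distance. A dead module emits biased bits, which tend to kill its successors. We convert this local effect into a small cut through the circuit, whatever its topology. The idea of a component that misbehaves on rare inputs is familiar from the study of hardware Trojans~\cite{WS11,DFS16}, and leakage is a familiar example of noise that spreads~\cite{AT07}.

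Theorem~\ref{thm:lb} is optimal, including the logarithm:

\begin{restatable}[Upper bound with random wiring]{thm}{ubrandom}\label{thm:ub}
There is a constant $\eps_0>0$ such that for all $m\ge18$, $0<\eps\le\eps_0$, $n,T\ge1$ and $0<\delta\le1/2$, some $(m,W,T)$-memory with random wiring stores $n$ qubits with error at most $\delta$ under $\eps$-noise, where
\[
W=O\bigg(\frac nm+\frac{n\eps}{\sqrt{m\log(1/\eps)}}+\log(T/\delta)\bigg).
\]
Each of its modules is a unitary channel or a pure state preparation.
\end{restatable}

Thus, when both theorems apply and $n\ge m\log T$, storage at constant rate $n/(mW)$ is possible if and only if
\[
\eps=O\Big(\sqrt{\log(m)/m}\Big).
\]
This threshold tends to zero, but it is exponentially larger than the one given by norm conversion. At this value of $\eps$, the testers of Rosenthal et al.\ use $O(m/\log m)$ queries to reject, with constant probability, a module that violates the hypothesis of Theorem~\ref{thm:ub}.

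The construction uses modules in two ways. First, a module can process $h\approx\sqrt{m\log(1/\eps)}$ \emph{arbitrary} qubits if they are hidden at random positions among maximally mixed ones. This is a square-root law like that of covert communication~\cite{BGT13}. Second, we use such modules to split the data into shares that are each $O(\eps)$-close to maximally mixed. One module can then hold about $1/\eps$ shares of $h$ qubits each, space permitting, for about $1/\eps$ time steps. Secret sharing was used against Trojans by Dziembowski, Faust and Standaert~\cite{DFS16}, with trusted gates to create the shares. Here the shares are created by noisy modules, and so is every syndrome and correction before the final decoder.

\subsection{Large modules barely help when the wiring is fixed}

The usual threshold theorem fixes the circuit before the noise. With this order of quantifiers we obtain a bound that does not involve $m$.

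\begin{restatable}[Lower bound for fixed wiring]{thm}{lbfixed}\label{thm:lbfixed}
Let $0<\eps\le1/2$ and $T\ge32\ln(4m)/\eps$. Every $(m,W,T)$-memory with fixed wiring that stores $n$ qubits with error at most $2/3$ under $\eps$-noise has $W=\Omega\big(n\eps^2/\log^2(1/\eps)\big)$.
\end{restatable}

For small constant $\eps$, a module is therefore worth $\Theta(\sqrt m)$ logical qubits with random wiring and $O(1)$ with fixed wiring. Both lower bounds hold even if the memory only has to return a uniformly random classical string with probability $2/3$. In particular, they hold if the error of the whole memory is also measured in ACID distance.

The exponent of $\eps$ in Theorem~\ref{thm:lbfixed} cannot be improved:

\begin{restatable}[Upper bound with fixed wiring]{thm}{ubfixed}\label{thm:ubfixed}
There is a constant $\eps_0>0$ such that for all $m\ge18$, $0<\eps\le\eps_0$, $T\ge1$ and $\delta>0$, and all $n$ sufficiently large in terms of $m,T,\delta$, some $(m,W,T)$-memory with fixed wiring stores $n$ qubits with error at most $\delta$ under $\eps$-noise, where $W=O\big(n/m+n\eps^2\log(1/\eps)\big)$.
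\end{restatable}

Our proof needs $n$ to be at least exponential in $T$, and its encoder and decoder share random bits. It runs many copies of a one-time-padded circuit, arranged so that the copies meeting in any module are independent. Their $O(\eps)$ biases then add in quadrature.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
& Achievable & Limit\\ \hline\hline
Diamond & $\Omega(m)$ & $O(m)$\\ \hline
ACID, by norm conversion & $\Omega(\min\{m,\log(1/\eps)\})$ & $O(m)$\\ \hline
ACID, random wiring & $\bs{\Omega(\min\{m,\sqrt{m\log(1/\eps)}/\eps\})}$ & $\bs{O(\sqrt{m\log(1/\eps)}/\eps)}$\\
& Theorem~\ref{thm:ub} & Theorem~\ref{thm:lb}\\ \hline
ACID, fixed wiring & $\bs{\Omega(\min\{m,1/(\eps^2\log(1/\eps))\})}$ & $\bs{O(\log^2(1/\eps)/\eps^2)}$\\
& Theorem~\ref{thm:ubfixed} & Theorem~\ref{thm:lbfixed}\\ \hline
\end{tabular}
\caption{Logical qubits per module, $n/W$, for $m\ge18$, small $\eps$, $T\ge32\ln(4m)/\eps$ and sufficiently large $n$. The limit $O(m)$ applies to every row. New bounds are in bold.}
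\label{tab}
\end{table}

\subsection{Open problems}

\paragraph*{Computation} Our constructions are memories, with unrestricted connectivity and impractical constants. Can a universal computation be carried out with the number of modules in Theorem~\ref{thm:ub}?

\paragraph*{Long lifetimes with fixed wiring} Does Theorem~\ref{thm:ubfixed} hold when $n$ is polynomial in $m$ and $\log T$? In that regime we obtain only $\Omega(\min\{m,\log(1/\eps)/\eps\})$ qubits per module (see the end of Section~\ref{sec:ub}).

\paragraph*{Infidelity} The process infidelity of a unitary module is at most half its ACID error, so our lower bounds also apply to modules with infidelity $\eps$. Are they tight for that weaker promise?

\section{Preliminaries}

We follow the conventions of~\cite{RAS+24}: random variables are bold, superoperators are calligraphic, and $\log$ is to base 2. Distances carry no factor of $1/2$. We write $H$ for binary entropy. All constants hidden in asymptotic notation are universal.

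\subsection{ACID error on other inputs}

We use the elementary fact that if $\ket\xi$ is a unit vector and $\Pi$ is a projection, then
\begin{equation}\label{eq:gentle}
\norm{\kb\xi-\Pi\kb\xi\Pi}_1\le2\norm{(I-\Pi)\ket\xi}_2 .
\end{equation}
The next lemma is a smoothed form of the inequality of~\cite{BPH15}.

\begin{lem}\label{lem:smooth}
Let $\chan L$ be the difference of two channels with input dimension $d$. Let $\xi$ be a state of the input and a reference, with reduced state $\rho$ on the input. If the eigenvalues of $\rho$ exceeding $\lambda/d$ sum to $\kappa$, then
\[
\norm{(\chan L\otimes\chan I)\xi}_1\le\lambda\norm{\chan L}_J+4\sqrt\kappa .
\]
Moreover $\kappa\le d\tr(\rho^2)/\lambda$, and if $\lambda=2$ then $\kappa\le\norm{\rho-I/d}_1$.
\end{lem}
\begin{proof}
By enlarging the reference we may take $\xi$ to be pure. Let $\Pi$ project onto the eigenspaces of $\rho$ with eigenvalue at most $\lambda/d$. Then $(\Pi\otimes I)\ket\xi=(I\otimes A)\ket\Phi$ for some $A$ with $\norm A_\infty^2\le\lambda$. By H\"older's inequality, $\chan L\otimes\chan I$ maps this subnormalized state to an operator of trace norm at most $\lambda\norm{\chan L}_J$. The first claim follows from \eqref{eq:gentle} and $\norm{\chan L}_\diamond\le2$. The others hold because $x\le dx^2/\lambda$ when $x>\lambda/d$, and $x\le2(x-1/d)$ when $x>2/d$.
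\end{proof}

\subsection{Memories built from modules}\label{sec:model}

\begin{dfn}[Memory]
An \emph{$(m,W,T)$-memory for $n$ qubits} consists of the following:
\begin{itemize}
\item $T$ layers of at most $W$ \emph{modules}, where module $v$ is a channel $\chan N_v$ with between $0$ and $m$ input qubits and between $0$ and $m$ output qubits;
\item a \emph{wiring}, which connects each input qubit of layer $t+1$ to a distinct output qubit of layer $t$, for $1\le t<T$, with unused outputs discarded;
\item an \emph{encoder} channel from $n$ qubits to the inputs of layer $1$, and a \emph{decoder} channel from the outputs of layer $T$ to $n$ qubits.
\end{itemize}
The wiring, encoder and decoder may be jointly random. The memory has \emph{fixed wiring} if its wiring is deterministic.
\end{dfn}

In particular, an idle qubit must pass through some module in every layer.

\begin{dfn}[Noise]
An \emph{$\eps$-noise} is a choice of channels $\chan M_v$ with $\norm{\chan M_v-\chan N_v}_J\le\eps$ for all modules $v$. A memory \emph{stores $n$ qubits with error at most $\delta$ under $\eps$-noise} if $\norm{\E[\bs{\chan C}]-\chan I}_\diamond\le\delta$ for every $\eps$-noise, where $\bs{\chan C}$ is the composition of the encoder, the circuit with each $\chan N_v$ replaced by $\chan M_v$, and the decoder.
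\end{dfn}

\subsection{Error correction}\label{sec:ec}

This subsection is needed only for the upper bounds. A \emph{step} partitions a set of qubits into triples and applies one of six gates to each triple: identity, NOT, Hadamard, CNOT, Toffoli, or reset to $\ket{000}$. (Smaller gates are padded with the identity.)

\begin{thm}[{Leverrier and Z\'emor~\cite{LZ22}; Gu et al.~\cite[Theorems 2.3 and 3.4]{Gu+23}}]\label{thm:code}
There are a constant $c>0$ and an infinite family of stabilizer codes, whose consecutive lengths have bounded ratio, with the following properties. The code of length $N$ has distance greater than $2cN$ and an encoding isometry $V$ on $\Omega(N)$ qubits. There is a sequence $R$ of $O(1)$ steps on the code qubits and $O(N)$ work qubits such that, for every Pauli $P$ of weight at most $cN$, there is a Pauli $P'$ of weight at most $cN/2$ for which $R$ maps each state $PV\ket\psi$ of the code qubits to $P'V\ket\psi$, whatever the state of the work qubits.
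\end{thm}

The codes are quantum Tanner codes over the groups $\mathrm{PSL}_2(q^i)$ for a fixed $q$. The circuit $R$ resets the work qubits, extracts the syndrome, reversibly runs enough iterations of the parallel decoder to shrink the $X$ and $Z$ errors by a factor of four, and applies the correction. Each iteration is local on a complex of bounded degree, and so takes $O(1)$ steps.

An \emph{$f$-faulty version} of a circuit is a linear combination of superoperators, each obtained by replacing at most $f$ gates with arbitrary superoperators. Every superoperator is a linear combination of maps $X\mapsto\tr(AX)B$ in which $A$ and $B$ are tensor products over qubits. Hence replacing a subcircuit of $f$ gates by one arbitrary superoperator also gives an $f$-faulty version.

A \emph{sharing scheme} is a pair of channels $(\chan S,\chan U)$, where $\chan S$ maps one qubit to $O(1)$ qubits and $\chan U\chan S=\chan I$. The \emph{shared form} of a step applies $\chan U$ to the shares of each qubit, then the step, then $\chan S$ to each qubit. Each $\chan S$ and each $\chan U$ counts as one gate. The next two lemmas are the usual fault-path argument~\cite{Kit97,AB08}, which Christandl, Fawzi and Goswami~\cite{CFG25} applied to these codes under diamond-norm noise. We prove them in the form that we need.

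\begin{lem}\label{lem:memory}
For every sharing scheme there is $\gamma>0$ such that the following holds. Let $\chan L_1,\dots,\chan L_t$ be the shared forms of the steps in some number of repetitions of $R$. There are channels $\mathrm{Enc}$ and $\mathrm{Dec}$ such that, if each $\chan M_j$ is a channel within diamond distance $\delta$ of a $\gamma N$-faulty version of $\chan L_j$, then
\[
\norm{\mathrm{Dec}\,\chan M_t\dotsb\chan M_1\mathrm{Enc}-\chan I}_\diamond=O(t\delta).
\]
\end{lem}
\begin{proof}
Let $\mathrm{Enc}$ apply $V$, append the work qubits, and apply $\chan S$ to every qubit. Let $\mathrm{Dec}$ apply $\chan U$, discard the work qubits, and decode the code.

First put the faulty versions themselves in place of the $\chan M_j$. Cut the circuit into constant-depth rounds that begin and end with unshared qubits. The first round ideally implements the identity, and the others implement $R$. Dilate each gate to an isometry $U$ with an environment of $O(1)$ qubits. A superoperator replacing that gate is a linear combination of maps $X\mapsto\tr_{\rm env}(AUXU^\dagger B^\dagger)$. It therefore suffices to consider maps $X\mapsto KXK'^\dagger$ followed by a partial trace, where $K$ and $K'$ are copies of the dilated circuit with operators inserted after $O(\gamma N)$ gates per round.

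We claim that after each round, $K$ is a linear combination of operators $PV\otimes\ket\phi$, where $P$ is a Pauli of weight at most $cN$ and $\ket\phi$ is a vector on the work qubits and environments. A round without faults maps such an operator to one of the same form with weight at most $cN/2$. (For the first round, $P=I$.) The inserted operators can be moved to the end of the round using $UA=(UAU^\dagger)U$. They then act on $O(\gamma N)$ qubits, which is at most $cN/2$ for small $\gamma$. This proves the claim, and the same holds for $K'$. Since the distance exceeds $2cN$, decoding yields $\lambda\chan I$ for a scalar $\lambda$.

We may assume $t\delta\le1$. Restoring the $\chan M_j$ changes the composition by at most $(1+\delta)^t-1\le2t\delta$. The result is trace-preserving, so $|\lambda-1|\le2t\delta$ as well.
\end{proof}

\begin{lem}\label{lem:trunc}
Let $0<\alpha<1$, and let $\chan M_j,\chan N_j$ be channels with $\norm{\chan M_j-\chan N_j}_\diamond\le8^{-1/\alpha}$ for $j\in[a]$. Then $\bigotimes_j\chan M_j$ is within diamond distance $4^{-a}$ of
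\[
\sum_{F\subseteq[a],\,|F|\le\alpha a}\ \bigotimes_{j\in F}(\chan M_j-\chan N_j)\otimes\bigotimes_{j\notin F}\chan N_j .
\]
\end{lem}
\begin{proof}
The sum over all $F$ equals $\bigotimes_j\chan M_j$. We have omitted at most $2^a$ terms, each of norm at most $8^{-a}$.
\end{proof}

The first row of Table~\ref{tab} follows from these lemmas by taking $\chan S=\chan U=\chan I$ and packing $\lfloor m/3\rfloor$ gates into each module.

\section{Lower bounds on the number of modules}

Throughout this section let $p=\eps/4$ and $L=\ln(9/\eps)$. We may assume that $T=\lceil8\ln(4m)/p\rceil$, by leaving any later layers noiseless and absorbing them into the decoder.

\subsection{Contagious noise}

For each module $v$ we will choose a set $S_v$ of \emph{tested} inputs, empty in the first layer, and a state $\sigma_v$ of its outputs. Let $Q_v$ project onto the standard basis states whose Hamming weight on $S_v$ is within $\sqrt{|S_v|L}$ of $|S_v|/2$, and define
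\begin{equation}\label{eq:noise}
\chan M_v(X)=(1-p)\,\chan N_v(Q_vXQ_v)+\tr\big((I-(1-p)Q_v)X\big)\,\sigma_v .
\end{equation}
Operationally, $v$ measures $(Q_v,I-Q_v)$ and \emph{passes} if the outcome is $Q_v$. If it passes, then with probability $1-p$ it is \emph{alive} and applies $\chan N_v$. In all other cases it is \emph{dead} and outputs $\sigma_v$.

\begin{lem}\label{lem:valid}
For every choice of $S_v$ and $\sigma_v$, we have $\norm{\chan M_v-\chan N_v}_J\le\eps$.
\end{lem}
\begin{proof}
By Hoeffding's inequality, the maximally mixed state fails the test with probability $\mu\le2e^{-2L}$. If $p$ were zero, then \eqref{eq:gentle} would bound the ACID distance by $2\sqrt\mu+\mu\le3\sqrt2e^{-L}\le\eps/2$. Spontaneous deaths add at most $2p=\eps/2$.
\end{proof}

The states $\sigma_v$ will depend on a random \emph{seed}, independent of the randomness of the memory. Consider the experiment that feeds a uniformly random string $\bs x\in\{0,1\}^n$ to the noisy memory and measures the output in the standard basis. It \emph{succeeds} if the outcome is $\bs x$. A memory with error at most $2/3$ succeeds with probability at least $2/3$ for each seed, and hence on average.

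For a given wiring, we write $e=(u,v)$ for a wire from $u$ to $v$; there may be many such wires. With probabilities taken over the whole experiment, including the seed, let
\[
a_v=\Pr(v\text{ is alive}),\qquad q_v=\Pr(v\text{ passes}),\qquad y_e=\Pr(u\text{ is dead and }v\text{ passes}).
\]
Then $a_v=(1-p)q_v$ and $q_v\le a_u+y_e$. For $a_u>0$ define the \emph{length} of $e$ by
\[
\ell_e=\max\{0,\ \ln(a_v/a_u)+p/2\}.
\]
Since $(1-p)\exp(p/2)\le1$ and $\ln x\le x-1$,
\begin{equation}\label{eq:length}
a_u\ell_e\le y_e\qquad\text{and}\qquad\ell_e\le\ln(1/a_u).
\end{equation}

\subsection{From lengths to a small cut}

In the next two lemmas the wiring is given, and we assume that the experiment succeeds with probability at least $2/3$. The first extends a communication bound of Nayak and Salzman~\cite{NS06}. Its entropy terms are needed because the set of dead modules may itself depend on $\bs x$.

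\begin{lem}\label{lem:cut}
Let $A$ be a set of modules containing the first layer. For $u\in A$, let $c_u$ be the number of output qubits of $u$ that go to the decoder or to a module outside $A$. Then $n\le3\Lambda+2$, where
\[
\Lambda=\sum_{u\in A:\,c_u>0}\big(2a_uc_u+H(a_u)\big).
\]
\end{lem}
\begin{proof}
Let $\bs z$ record which of the modules in the sum are alive, and let $c(z)$ be the sum of $c_u$ over those that are alive according to $z$. We first show that
\begin{equation}\label{eq:pattern}
\Pr(\text{success and }\bs z=z)\le4^{c(z)}2^{-n}.
\end{equation}
Condition on the seed, encoder and decoder. The left side is computed by keeping just one of the two terms of \eqref{eq:noise} at each of these modules. It cannot decrease if we add a completely positive map to any component of the circuit. In this way, enlarge each alive term to $\chan M_u$ and each dead term to $X\mapsto\tr(X)\sigma_u$. On each of the $c(z)$ qubits leaving $A$ from an alive module, enlarge the identity map to $X\mapsto\sum_PPXP$, summed over the four Paulis. This map is four times the completely depolarizing channel. We obtain $4^{c(z)}$ times a circuit of channels in which every qubit leaving $A$ is freshly prepared. Its output is independent of $\bs x$, which proves \eqref{eq:pattern}.

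Let $\mu$ be the product distribution with the same marginals as $\bs z$, and let $\omega(z)=2c(z)+\log(1/\mu(z))$. Then $\E\omega(\bs z)=\Lambda$. By Markov's inequality and \eqref{eq:pattern},
\[
\frac23\le\frac13+\sum_{z:\,\omega(z)\le3\Lambda}\mu(z)2^{\omega(z)-n}\le\frac13+2^{3\Lambda-n}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sweep}
With sums taken over wires $e=(u,v)$ such that $a_u>0$,
\[
n=O\Big(WT+\frac1{pT}\sum_ea_u\ell_e\Big)\qquad\text{and}\qquad
n=O\Big(W+\frac1{pT}\sum_ea_u\ell_e\log(2/a_u)\Big).
\]
\end{lem}
\begin{proof}
We use the standard rounding of a fractional cut. For $v$ in layer $t$ let $\pi(v)=\ln a_v+pt/2$, where $\ln0=-\infty$. Choose $\bs\theta$ uniformly from $[pT/8,pT/4]$, and let $\bs A=\{v:\pi(v)\le\bs\theta\}$. This set contains the first layer because $p/2\le\ln(4m)\le pT/8$.

A module $u\in\bs A$ in the last layer has $a_u\le\exp(-pT/4)\le(4m)^{-2}$, so the last layer contributes at most $2W$ to $\Lambda$. Modules with $a_u=0$ contribute nothing. Any other wire $e=(u,v)$ leaves $\bs A$ exactly when $\pi(u)\le\bs\theta<\pi(v)$, which has probability at most $8\ell_e/(pT)$.

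Now average Lemma~\ref{lem:cut} over $\bs\theta$. For the first bound, use $H(a_u)\le1$. For the second, charge $2a_u+H(a_u)=O(a_u\log(2/a_u))$ to every wire that leaves $\bs A$ from $u$.
\end{proof}

\subsection{Arbitrary wiring}

We use the following consequence of the beta integral. If $\bs\beta$ is uniform in $[0,1]$, then the number of heads in $D$ tosses of a coin with bias $\bs\beta$ is uniform on $\{0,\dots,D\}$.

\lbgeneral*

\begin{proof}
Beyond the first layer, test all inputs. The seed consists of independent uniform $\bs\beta_1,\dots,\bs\beta_T\in[0,1]$. A dead module in layer $t$ outputs independent classical bits, each equal to $1$ with probability $\bs\beta_t$. This noise does not refer to the wiring, so by averaging we may condition on a wiring for which the experiment succeeds with probability at least $2/3$. Taking $A$ to be the first layer in Lemma~\ref{lem:cut} gives $n=O(Wm)$.

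Let $v$ be in layer $t+1$, and let $\bs D$ be the number of its inputs that come from dead modules. The set of dead modules in layer $t$, and the state output by the alive ones, do not depend on $\bs\beta_t$. Since $Q_v$ is diagonal, we may compute the probability of passing by measuring all inputs of $v$ in the standard basis. Condition on the set of dead modules and on the outcomes from alive modules. The weight of the remaining $\bs D$ inputs is then uniform on $\{0,\dots,\bs D\}$. At most $3\sqrt{mL}$ weights pass, so
\[
\sum_{e\text{ into }v}y_e=\E[\bs D\cdot1_{v\text{ passes}}]\le\E\bigg[\bs D\cdot\frac{3\sqrt{mL}}{\bs D+1}\bigg]\le3\sqrt{mL}.
\]
There are at most $WT$ modules. By \eqref{eq:length} and the first bound of Lemma~\ref{lem:sweep}, $n=O(WT+W\sqrt{mL}/p)$. The result follows because $T=O(\sqrt m/\eps)$.
\end{proof}

We remark that the proof works for every larger $L$, giving $n=O(W\sqrt{mL}/\eps)$. Each noisy module is then within ACID distance $5e^{-L}$ of a channel whose \emph{diamond} error is at most $\eps$. Thus at constant $\eps$, perturbing tolerable noise by $5e^{-L}$ in ACID distance can drive the rate to zero, for any such $L=o(m)$.

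\subsection{Fixed wiring}

When the wiring is known, a module need only test the inputs that are most likely to come from dead modules.

\lbfixed*

\begin{proof}
Let $k=\lceil(192/p)^2L\rceil$. We define the noise one layer at a time. For $v$ in layer $t+1$, let $S_v$ consist of the $k$ wires $(u,v)$ with the smallest values of $a_u$, or all wires into $v$ if there are fewer than $k$. The seed includes an independent random set $\bs B_v\subseteq S_v$. A dead module outputs $\ket1$ on wires belonging to some $\bs B_v$, and $\ket0$ on its other outputs. These choices do not affect $a_u$ for $u$ in layers up to $t$, so the definition is not circular.

To sample $\bs B_v$, choose a uniform bias, include each wire of $S_v$ independently with that bias, and condition on $|\bs B_v|\le|S_v|/4$. The conditioning event has probability at least $1/4$. Therefore the intersection of $\bs B_v$ with $D$ given wires of $S_v$ takes any particular size with probability at most $4/(D+1)$. As in the previous proof, if $D$ tested wires come from dead modules then $v$ passes with probability at most $12\sqrt{kL}/(D+1)$. Hence
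\begin{equation}\label{eq:tested}
\sum_{e\in S_v}y_e\le12\sqrt{kL}=O(L/\eps).
\end{equation}

Next we show that every untested wire $(u',v)$ has length zero. If such a wire exists then $|S_v|=k$. Write $f=D/k$ and $\nu=12\sqrt{L/k}\le p/16$. If $1-f<1/8$, then the weight on $S_v$ is less than $k/8+k/4\le k/2-\sqrt{kL}$, so $v$ does not pass. Otherwise $v$ passes with probability at most
\[
\min\{1,\nu/f\}\le1-f+\nu\le(1+8\nu)(1-f)\le(1+p/2)(1-f).
\]
The first inequality is clear for $f\le\nu$, and is equivalent to $(1-f)(f-\nu)\ge0$ for $f>\nu$. The expectation of $1-f$ is the average of $a_u$ over the tested wires, which is at most $a_{u'}$. Thus
\[
a_v\le(1-p)(1+p/2)a_{u'}\le\exp(-p/2)\,a_{u'},
\]
as required.

It remains to sum $a_u\ell_e\log(2/a_u)$ over $e\in S_v$. By \eqref{eq:length} and \eqref{eq:tested}, wires with $a_u\ge\eps^2$ contribute $O(L^2/\eps)$ in total. By \eqref{eq:length}, each other wire contributes at most $a_u\ln(1/a_u)\log(2/a_u)=O(\sqrt{a_u})=O(\eps)$, for a total of $O(k\eps)=O(L/\eps)$. The second bound of Lemma~\ref{lem:sweep} now gives $n=O(WL^2/\eps^2)$.
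\end{proof}

\section{Upper bound with random wiring}\label{sec:ub}

Let $s=\lfloor m/6\rfloor$ and $\eta=\eps^{1/7}$, and let $h$ be the largest multiple of $3$ satisfying
\[
h\le\min\big\{s,\sqrt{s\ln(1/\eps)/14}\big\}.
\]
For $m\ge18$ and small enough $\eps$, we have $h\ge3$ and $5\eps^{1/6}+\eps\le\eta\le1/2$. Fix an arbitrary $\eps$-noise. The channel implemented by a subcircuit will always mean its average over the wiring. Different subcircuits use independent randomness, so these averages compose.

\subsection{Hiding a worst-case input}

Let $G$ be a three-qubit unitary, and let $j\le h$. To \emph{apply $G^{\otimes j}$ covertly}, we use a module $G^{\otimes s}$ with $s$ three-qubit slots. The $j$ input triples are wired to slots chosen by a uniformly random injection $\bs\iota:[j]\to[s]$, and only the outputs of those slots are kept. The other slots receive maximally mixed qubits. These come from a \emph{source} in the preceding layer, which prepares $3s$ EPR pairs and has half of each pair discarded. If some qubits of the input triples are meant to be fresh maximally mixed qubits, then the same source supplies them.

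\begin{lem}\label{lem:hide}
A covert application is within diamond distance $\eta$ of $G^{\otimes j}$. It maps the maximally mixed state to within $2\eps$ of the maximally mixed state.
\end{lem}
\begin{proof}
The source has no input, so making it ideal costs $\eps$ in diamond distance. The second claim then follows from the definition of the ACID norm.

For the first claim, fix an input, possibly entangled with a reference. Let $\rho_\iota$ be the state entering the module when $\bs\iota=\iota$, and let $\rho=\E\rho_{\bs\iota}$. If the images of $\iota$ and $\iota'$ share $i$ slots, then $\tr(\rho_\iota\rho_{\iota'})\le8^{i-s}$. Indeed, every other slot is maximally mixed and uncorrelated in at least one of the two states, and so contributes a factor of $1/8$. Any $i$ given slots lie in the image of $\bs\iota$ with probability at most $(h/s)^i$. For an independent copy $\bs\iota'$, expanding $8=1+7$ gives
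\[
8^s\tr(\rho^2)\le\E\,8^{|\operatorname{im}\bs\iota\,\cap\,\operatorname{im}\bs\iota'|}\le(1+7h/s)^h\le\eps^{-1/2}.
\]
Record $\bs\iota$ classically in the reference and apply Lemma~\ref{lem:smooth} with $\lambda=\eps^{-5/6}$ and $\kappa\le\eps^{1/3}$. The noisy and ideal outputs differ by at most $5\eps^{1/6}$. Extracting the chosen slots is a channel controlled on $\bs\iota$, so it cannot increase this distance.
\end{proof}

\subsection{Storing shares in bulk}

Let $\chan P$ be the quantum one-time pad~\cite{AMTW00}, viewed as a channel from one qubit to three. It appends two maximally mixed key qubits and applies a Pauli controlled on them. The channel from its input to any one of its three outputs is completely depolarizing.

In this section, let $\chan S$ apply $\chan P$ recursively to depth seven, producing $g=3^7$ shares. Let $\chan U$ undo the controlled Paulis and discard the keys. A \emph{packet} is a set of at most $h$ qubits, and its \emph{$i$th share} consists of the $i$th shares of those qubits. We implement $\chan S$ or $\chan U$ on a packet with one covert application for each internal node of the ternary tree. This takes seven layers and has diamond error at most $g\eta$.

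The error $g\eta$ is too large to sum over $1/\eps$ packets. The point of the recursion is that each individual share is much more accurate.

\begin{lem}\label{lem:share}
For each $i\in[g]$, the noisy channel from a packet to its $i$th share is within diamond distance $5\eps$ of the completely depolarizing channel $\chan D$.
\end{lem}
\begin{proof}
This channel is a composition $\chan A_7\dotsb\chan A_1$, with one factor for each node on the path to leaf $i$. By Lemma~\ref{lem:hide}, $\norm{\chan A_j-\chan D}_\diamond\le\eta$ and $\norm{(\chan A_j-\chan D)\chan D}_\diamond\le2\eps$. For every channel $\chan B$ on the packet, $\chan D\chan B=\chan D$, and so
\[
\chan A_j\chan B-\chan D=(\chan A_j-\chan D)(\chan B-\chan D)+(\chan A_j-\chan D)\chan D .
\]
Thus $\delta_j=\norm{\chan A_j\dotsb\chan A_1-\chan D}_\diamond$ satisfies $\delta_1\le\eta$ and $\delta_j\le\eta\delta_{j-1}+2\eps$. It follows that $\delta_7\le\eta^7+4\eps=5\eps$.
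\end{proof}

A \emph{block} consists of $r$ packets, where $rh\le m$. We store it in $g$ \emph{chains}, with chain $i$ holding the $i$th share of every packet. A chain is a sequence of identity modules in consecutive layers. Its qubits may join and leave at different times, and each module acts on those present at the time.

\begin{lem}\label{lem:store}
Suppose that each chain has $O(r)$ modules and that $r\eps\le1$. Then the noisy sharing of a block followed by its noisy chains is within diamond distance $O(\sqrt{r\eps})$ of the noisy sharing alone.
\end{lem}
\begin{proof}
A chain is within ACID distance $O(r\eps)$ of the identity. To see this, feed it half of a maximally entangled state and replace its modules by ideal ones, starting from the first. Each replacement costs at most $\eps$.

For any input to the block, Lemma~\ref{lem:share} shows that the reduced state on the qubits entering a given chain is within $5r\eps$ of maximally mixed. By Lemma~\ref{lem:smooth} with $\lambda=2$, that chain changes the joint state of all shares and the reference by at most $O(r\eps)+4\sqrt{5r\eps}$. The chains act on disjoint qubits, so we may sum this bound over the $g$ chains.
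\end{proof}

\subsection{The memory}

\ubrandom*

\begin{proof}
Let $r=\lfloor\min\{m/h,c'/\eps\}\rfloor$, where $c'>0$ is a small constant chosen below. For $\eps\le c'$ we have $r\ge1$ and
\[
rh=\Theta\big(\min\big\{m,\sqrt{m\log(1/\eps)}/\eps\big\}\big).
\]
Take a code from Theorem~\ref{thm:code} of length $N=\Theta(n+rh\log(T/\delta))$, with a large enough implied constant. For each step of $R$, group the triples into packets so that all triples in a packet undergo the same gate. Group the packets into $b=\Theta(N/(rh))$ blocks, adding empty packets if necessary.

We execute the shared forms of the steps of $R$ cyclically, spending $r+O(1)$ layers on each. In the $j$th of these layers, for $j\in[r]$, the shares of the $j$th packet of every block are withdrawn from whichever chains hold them. They pass through $\chan U$, then their gate, then $\chan S$, and finally join the new chains of their block. Unitary gates are applied covertly. A reset discards the packet and takes a new one from a module preparing zeros.

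A packet spends fifteen layers in this pipeline, and a chain lasts for at most two steps. Hence each chain has $O(r)$ modules and each layer has $W=O(b)$ modules, as claimed. The encoder applies $\mathrm{Enc}$ and simulates the layers of the first step. After $T$ further layers, the decoder simulates the rest of the current repetition of $R$ and applies $\mathrm{Dec}$. Simulated modules are noiseless, which is a special case of $\eps$-noise.

Operations on disjoint qubits commute, so we may regard the chains filled during a step as acting after all of its packets have been shared and before any packet of the next step is unshared. Each step is then a composition of three channels: unsharing, gates, and sharing followed by storage.

Let $\gamma$ be given by Lemma~\ref{lem:memory}, and choose a constant $\alpha\in(0,1)$ with $4\alpha brh\le\gamma N$. This choice does not depend on $c'$. Now choose $c'$, and then $\eps_0$, so that $g\eta$ and the error in Lemma~\ref{lem:store} are at most $8^{-1/\alpha}$.

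The first two channels are tensor products over $br$ packets. By Lemma~\ref{lem:trunc}, each is within $4^{-b}$ of an $\alpha brh$-faulty version of its ideal counterpart. For the third channel we apply Lemma~\ref{lem:trunc} twice. We first apply it to the $b$ blocks, comparing each with its \emph{noisy} sharing as in Lemma~\ref{lem:store}. At a cost of $4^{-b}$, this leaves at most $2^b$ terms. In each term, at most $\alpha b$ blocks undergo a superoperator of norm at most $1$, and the other blocks undergo just the noisy sharing. Within each term we then apply Lemma~\ref{lem:trunc} to the packets of those other blocks, padded with empty packets to number $br$. This costs at most $2^b4^{-br}\le2^{-b}$ in total, and leaves a $2\alpha brh$-faulty version of the ideal sharing.

Altogether, each step is within $O(2^{-b})$ of a $\gamma N$-faulty version of its shared form. By Lemma~\ref{lem:memory}, the error of the memory is $O(T2^{-b})\le\delta$.
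\end{proof}

We remark that random wiring is used only in Lemma~\ref{lem:hide}. If we instead take $s=h=\Theta(\min\{m,\log(1/\eps)\})$ with $8^s\le\eps^{-1/2}$, then that lemma holds for any fixed injection. The same proof then gives a memory with fixed wiring and $W=O(n/m+n\eps/\log(1/\eps)+\log(T/\delta))$.

\section{Upper bound with fixed wiring}

In this section the sharing scheme is a single one-time pad: $\chan S=\chan P$, and $\chan U$ undoes the pad and discards the key.

\subsection{A circuit whose gates see maximally mixed inputs}

We use the gate teleportation of Gottesman and Chuang~\cite{GC99}.

\begin{lem}\label{lem:gadget}
For each of the six gates $\chan G$ allowed in a step, there is a four-layer circuit implementing $\chan S^{\otimes3}\chan G\,\chan U^{\otimes3}$, made of $O(1)$ channels with at most twelve input and twelve output qubits each. If the input of the circuit is $\chan S^{\otimes3}$ applied to any state, then the input of each of these channels is maximally mixed.
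\end{lem}
\begin{proof}
For a reset, discard the input and prepare $\chan S^{\otimes3}(\kb{000})$ in the last layer. Otherwise $\chan G$ conjugates by a unitary $G$. Index the three-qubit Paulis by $\{0,1\}^6$ so that $P_kP_{k'}\propto P_{k\oplus k'}$. For each allowed $G$ and each $u$, the unitary $C_u=GP_uG^\dagger$ is Clifford. The input consists of a three-qubit data register $\reg D$ and a six-qubit key register. The layers are as follows, with each waiting register passing through its own identity channel.
\begin{enumerate}
\item Prepare a uniformly random string $\bs k'$ and the state $(I\otimes P_{\bs k'}G)\ket\Phi$ in three-qubit registers $\reg X,\reg Y$.
\item Measure $\reg{DX}$ in the Bell basis. Label the outcome $\bs o$ so that $\reg Y$ holds $P_{\bs k'}GP_{\bs o}$ applied to the former contents of $\reg D$.
\item Read the input key $\bs k$ and output two copies of $\bs u=\bs o\oplus\bs k$.
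\item One channel uses a copy of $\bs u$ to apply $C_{\bs u}^\dagger$ to $\reg Y$. Another uses $\bs k'$ and the other copy to output the key $\bs k''$ defined by $P_{\bs k''}\propto C_{\bs u}^\dagger P_{\bs k'}C_{\bs u}$.
\end{enumerate}
Up to phase, the data undergoes $P_{\bs k''}GP_{\bs k}^\dagger$. The key $\bs k''$ is uniform conditioned on $\bs k$ and $\bs o$, so the circuit implements the stated channel.

Now suppose that the input is an output of $\chan S^{\otimes3}$. Then $\reg D$ is maximally mixed and $\bs k$ is uniform. Conditioned on $\bs k$ and $\bs k'$, the register $\reg X$ is maximally mixed and uncorrelated with $\reg D$. Therefore $\reg{DX}$ is maximally mixed, and $\bs o,\bs k,\bs k'$ are independent and uniform. So $(\bs o,\bs k)$ and $(\bs k',\bs u)$ are each uniform. Finally, averaging over $\bs k'$ makes $\reg Y$ maximally mixed, even conditioned on $\bs u$.
\end{proof}

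\subsection{Packing independent copies into a module}

\begin{lem}\label{lem:pack}
Let $C=2^{13}+4$. For every constant $C'$ there is a constant $c'>0$ such that the following holds for small enough $\eps$ and all $K\le c'/(\eps^2\log(1/\eps))$. Let $\chan N$ be a channel with input dimension $d\le2^{12}$, let $\chan M$ be a channel with $\norm{\chan M-\chan N^{\otimes K}}_J\le\eps$, and let $\omega_2,\dots,\omega_K$ be states within $C'\eps$ of $I/d$. Then
\[
X\mapsto\tr_{2,\dots,K}\chan M(X\otimes\omega_2\otimes\dots\otimes\omega_K)
\]
is within diamond distance $C\eps$ of $\chan N$.
\end{lem}
\begin{proof}
Independently for each $i$, let $\bs\lambda_i$ be an eigenvalue of $\omega_i$, sampled according to the spectrum of $\omega_i$. Then $|\ln(d\bs\lambda_i)|\le2dC'\eps$ and $\E\ln(d\bs\lambda_i)\le d\tr(\omega_i^2)-1\le d(C'\eps)^2$. For small $c'$, Hoeffding's inequality gives $\Pr(\prod_id\bs\lambda_i>2)\le\eps^2$. So for any state $\rho$, the eigenvalues of $\rho\otimes\omega_2\otimes\dots\otimes\omega_K$ exceeding $2d/d^K$ sum to at most $\eps^2$. Apply Lemma~\ref{lem:smooth} with $\lambda=2d$.
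\end{proof}

It is essential below that $C$ does not depend on $C'$.

\ubfixed*

\begin{proof}
Take a code from Theorem~\ref{thm:code} whose length $N$ is large in terms of $T$ and $\delta$. A \emph{lane} is the circuit of Lemma~\ref{lem:memory}, with its shared steps implemented by Lemma~\ref{lem:gadget}. It has $T$ noisy layers, and the decoder completes the last repetition of $R$. A lane carries $\Omega(N)$ logical qubits and has $O(N)$ gates per layer. Number its gates $1,\dots,w$ in order of layers.

Suppose that all gates of a lane before gate $j$ have diamond error at most $C\eps$. The input of gate $j$ would be maximally mixed if we made ideal the earlier gates in its own instance of Lemma~\ref{lem:gadget}, together with the at most three instances feeding that one. So its input is within $C'\eps$ of maximally mixed, for a universal constant $C'$. Take $c'$ from Lemma~\ref{lem:pack}, and let
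\[
K=\big\lfloor\min\{m/12,\ c'/(\eps^2\log(1/\eps))\}\big\rfloor\ge1 .
\]

An \emph{array} consists of lanes indexed by $[K]^w$. For every $j\in[w]$ and every line of $[K]^w$ in direction $j$, one module applies gate $j$ to the $K$ lanes on that line. This wiring is fixed. Feed each lane half of its own maximally entangled state, and regard the other half as part of the lane. Modules for gates before $j$ only connect lanes that agree in coordinate $j$. Thus the $K$ lanes meeting in a module for gate $j$ are in a product state at that time.

It follows that the reduced state of each lane evolves at gate $j$ by a channel of the form in Lemma~\ref{lem:pack}. By induction on $j$, simultaneously for all lanes, these channels have diamond error at most $C\eps$. Each shared step of a lane is then a tensor product of $\Theta(N)$ channels with diamond error $O(\eps)$. For small $\eps_0$, Lemmas~\ref{lem:memory} and~\ref{lem:trunc} show that each lane ends within $\delta'=O(T2^{-\Omega(N)})$ of its maximally entangled state.

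Errors in different lanes may be correlated, so we add an outer code. Encode the $n$ qubits with a code from Theorem~\ref{thm:code} of length $\Theta(n)$, and use just enough arrays to carry its qubits. The encoder applies a uniformly random Pauli to all logical qubits of the lanes, and the decoder undoes it. This turns the action of the arrays into a Pauli channel, whose errors are distributed as the outcomes of Bell measurements on its Choi state. Each qubit therefore suffers an error with probability at most $\delta'$. By Markov's inequality the outer code fails with probability $O(\delta')$, which is at most $\delta/2$ for large $N$.

Once $n\ge NK^w$, there are $O(n/N)$ lanes. The number of modules per layer is then $O(n/K)$, as claimed.
\end{proof}

\end{document}
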